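# A Short Proof of the Sequential Formulae for G-Subdifferential and Clarke Subdifferential in Smooth and Asplund Spaces

Claude

*Autonomous unpublished manuscript*

We give a short proof of Ivanov's formulae for the G-subdifferential, the singular G-subdifferential and the Clarke subdifferential of a lower semicontinuous function. The space either has a Lipschitz β-smooth bump, or is Asplund with β the Fréchet bornology. The proof applies a variational principle, on a thin tube around a finite dimensional disc, to an increasing function of the given function.

## 1. Introduction

The G-subdifferential and the Clarke subdifferential of a lower semicontinuous function are defined through the distance to its epigraph. Ivanov [9], continuing work of Rockafellar [14], Loewen [11], Ioffe [8] and Borwein and Ioffe [1], expressed both through limits of smooth subgradients of the function itself. Our purpose is to prove his formulae, under the same hypotheses, by a more direct argument.

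We state the results first and leave the definitions to Sections 2 and 3. Throughout, $X$ is a Banach space with a bornology $\beta$, and one of the following holds:

**(S)** $X$ is $\beta$-smooth, that is, it has a Lipschitz $\beta$-smooth bump function;

**(A)** $X$ is Asplund and $\beta$ is the Fréchet bornology.

The function $f:X\to\mathbb R\cup\{+\infty\}$ is lower semicontinuous and $x\in\operatorname{dom}f$. We write $D^-_{\beta,k}$ and $N_{\beta,k}$ for the sets of smooth subgradients and smooth normals of rank $k$, and put

$$\Sigma_k=\{w^*\text{-}\lim p_n;\ p_n\in D^-_{\beta,k}f(x_n),\ x_n\to_f x\},$$

$$\Sigma_k^\infty=\{w^*\text{-}\lim \lambda_n^{-1}p_n;\ p_n\in D^-_{\beta,\lambda_nk}f(x_n),\ x_n\to_f x,\ \lambda_n\to\infty\}.$$

The key step in [9] is the following approximation of horizontal normals.

**Proposition 1.1.** ([9], Proposition 1.4) *Assume (S) or (A). Let $(p,0)\in N_{\beta,k}(\operatorname{epi}f,(x,f(x)))$, $l>k>0$, $\varepsilon>0$, and let $U^*$ be a $\beta^*$ neighborhood of $0$ in $X^*$. Then there are $y\in X$ and $(q,-\mu)\in N_{\beta,l}(\operatorname{epi}f,(y,f(y)))$ such that*

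$$0<\mu<\varepsilon,\qquad \|y-x\|<\varepsilon,\qquad |f(y)-f(x)|<\varepsilon,\qquad q\in p+U^*.$$

For spaces with Fréchet smooth norm this is in [1], and a weak\* version without control of the rank is due to Zhu [15]. Radulescu and Clarke [13] gave a simple proof of the analogue for proximal normals in Hilbert space. We do not need Proposition 1.1 for the next two theorems, but our method gives it quickly.

**Theorem 1.2.** ([9], Theorem 1.6) *Assume (S) or (A). Then*

$$\partial_Gf(x)=\bigcup_{k>0}\operatorname{cl}^*\Sigma_k,\qquad \partial_G^\infty f(x)=\bigcup_{k>0}\operatorname{cl}^*\Sigma_k^\infty .$$

For spaces with $\beta$-smooth norm, the first formula goes back to Borwein and Ioffe [1]. Borwein, Mordukhovich and Shao [2] simplified the underlying representation of G-normals by means of a fuzzy sum rule with controlled ranks.

**Theorem 1.3.** ([9], Theorem 1.8) *Assume (S) or (A). Then*

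$$\partial_Cf(x)=\overline{\operatorname{co}}^*\Big(\bigcup_{k>0}\Sigma_k+\bigcup_{k>0}\Sigma_k^\infty\Big).$$

The proof in [9] constructs a Leduc function, extends the sum rule of [2] with it, and represents G-normals by smooth normals. It then converts non-horizontal normals into subgradients by the implicit function theorem, treats horizontal ones by Proposition 1.1, and interchanges weak\* closure with slicing.

We replace all these steps by one minimization, which rests on two observations.

- An $\varepsilon$-minimum on a tube of length $R$ and thickness $r$ around a finite dimensional subspace $Y$ yields a subgradient of rank $O(\varepsilon/r)$ whose restriction to $Y$ is $O(\varepsilon/R)$. The constants do not depend on $Y$, and in case (S) a single bump suffices.
- If $(p,-1)$ or $(p,0)$ is a G-normal, then $\theta\circ f-p$ has such an $\varepsilon$-minimum. Here $\theta$ is a translation in the first case and an increasing function of small slope in the second. The one variable chain rule then returns a subgradient of $f$.

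The proofs of Proposition 1.1 and Theorem 1.2 rely only on the standard variational principles recalled in Theorem 2.2. For Theorem 1.3 we also use, as does [9], Ioffe's description of the Clarke normal cone.

**Remark.** Several ingredients are borrowed. The strictly monotone smoothing of the positive part appears in the proof of Proposition 1.4 of [9], as part of a test function on $X\times\mathbb R$; we compose it with $f$ instead. Minimization over an auxiliary finite dimensional variable is used in the proof of Proposition 1.5 there. Localization by a bump is standard [4]. We do not optimize the factor by which the rank grows in the proof of Theorem 1.2, since the formulae do not depend on it.

Section 2 contains the tube lemma and the proof of Proposition 1.1. Theorems 1.2 and 1.3 are proved in Section 3.

## 2. Preliminaries. Smooth subdifferentials on tubes

The closed unit ball of $X$ is $B_X$, and $t^+=\max\{t,0\}$. The notation $x_n\to_fx$ means that $x_n\to x$ and $f(x_n)\to f(x)$. The indicator $\mathrm I_S$ is $0$ on $S$ and $+\infty$ elsewhere.

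A *bornology* $\beta$ is a family of closed bounded symmetric sets that covers $X$, is directed by inclusion, and is stable under positive multiples. The topology $\beta^*$ on $X^*$ is that of uniform convergence on members of $\beta$. The Fréchet bornology consists of all closed bounded symmetric sets. We give $X\times\mathbb R$ the norm $\|z\|+|t|$ and the product bornology.

A function $g:X\to\mathbb R$ is *$\beta$-smooth* if it has everywhere a Gâteaux derivative, with the difference quotients converging uniformly on members of $\beta$, and $g'$ is norm-to-$\beta^*$ continuous. Such functions are locally Lipschitz by the Banach–Steinhaus theorem. Their class is stable under sums, translations, dilations and composition with functions in $C^1(\mathbb R)$. A *bump* is a function with nonempty bounded support.

A *test function of rank $k$ at $z$* is:

- in case (S), a $\beta$-smooth function that is $k$-Lipschitz near $z$;
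- in case (A), a real function $g$, Fréchet differentiable at $z$, with $\|g'(z)\|\le k$.

It *supports* $f$ at $z$ if $g(z)=f(z)$ and $g\le f$ near $z$. We put

$$D^-_{\beta,k}f(z)=\{g'(z);\ g\text{ is a test function of rank }k\text{ at }z\text{ supporting }f\text{ at }z\}$$

and $N_{\beta,k}(S,z)=D^-_{\beta,k}\mathrm I_S(z)$. In case (A), $D^-_{\beta,k}f(z)$ is the set of Fréchet subgradients $p$ with $\|p\|\le k$, as one sees by taking $g=\min\{f,\,f(z)+p(\cdot-z)\}$. So in both cases these are the sets used in [9]. Their elements have norm at most $k$, and ranks add when test functions are added.

**Lemma 2.1.** *Let $\theta\in C^1(\mathbb R)$ satisfy $\theta'>0$ and $\theta(t)\to\infty$ as $t\to\infty$, and put $\theta(\infty)=\infty$. Let $q\in D^-_{\beta,l}(\theta\circ f)(z)$ and $\mu=\theta'(f(z))$. Then*

(i) $q/\mu\in D^-_{\beta,2l/\mu}f(z)$;

(ii) $(q,-\mu)\in N_{\beta,l}(\operatorname{epi}f,(z,f(z)))$, *provided $\mu<l$.*

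*Proof.* Let $g$ be a test function for $q$, and let $\chi\in C^1(\mathbb R)$ agree with $\theta^{-1}$ near $g(z)$. For (i) use the test function $\chi\circ g$. For (ii) use $(v,t)\mapsto g(v)-\theta(t)$. ∎

Note that $\theta\circ f$ is lower semicontinuous. Apart from translations of the line, we use only shifts of the functions

$$\theta_{c,r}(t)=\tfrac c2\big(t+\sqrt{t^2+r^2}\big),\qquad c,r>0,$$

which satisfy

$$\theta_{c,r}(t)\ge ct^+,\qquad \theta_{c,r}(0)=cr/2,\qquad 0<\theta'_{c,r}<c. \tag{1}$$

**Theorem 2.2.** *Let $\Phi:X\to\mathbb R\cup\{+\infty\}$ be proper, lower semicontinuous and bounded below.*

(i) ([4], Section I.2) *In case (S), for each $\eta>0$ there is a $\beta$-smooth $\varphi$ with $\sup|\varphi|<\eta$ and $\sup\|\varphi'\|<\eta$ such that $\Phi+\varphi$ attains its minimum.*

(ii) ([12], Theorem 2.28) *In case (A), if $\Phi(0)<\inf\Phi+\varepsilon$, then there are $z$ with $\|z\|<1$ and $\Phi(z)<\inf\Phi+\varepsilon$, and a Fréchet subgradient $\xi$ of $\Phi$ at $z$ with $\|\xi\|<\varepsilon$.*

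Part (i) is the principle of Deville, Godefroy and Zizler. Part (ii) is the usual combination of Ekeland's principle with Fabian's sum rule [5], both of which are also used in [9].

**Lemma 2.3.** (Tube lemma) *There is a constant $L=L(X,\beta)$ with the following property. Let $Y\subset X$ be a finite dimensional subspace, $R,r,\varepsilon>0$, and $T=RB_Y+rB_X$. Let $\Phi:X\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous with*

$$\Phi(y)<\inf_{y+T}\Phi+\varepsilon .$$

*Then there are $z\in y+T$ and $\xi\in D^-_{\beta,L\varepsilon/r}\Phi(z)$ such that $\Phi(z)<\Phi(y)+\varepsilon$ and $\|\xi|_Y\|\le L\varepsilon/R$.*

*Proof.* We may take $y=0$. Put $m=\inf_T\Phi$, which is finite by hypothesis.

*Case (A).* The set $T$ is the closed unit ball of an equivalent norm, whose dual norm is $R\|\xi|_Y\|+r\|\xi\|$. Apply Theorem 2.2 (ii) to $\Phi+\mathrm I_T$ in this norm. The point obtained is interior to $T$, so the lemma holds with $L=1$.

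*Case (S).* Translate and dilate a Lipschitz $\beta$-smooth bump $b$ so that $b(0)\ne0$ and $b(v)=0$ for $\|v\|\ge1$. Then $\psi=(1-b/b(0))^2$ is $\beta$-smooth, Lipschitz and nonnegative. It vanishes at $0$ and equals $1$ on the unit sphere. Let $L-1$ be its Lipschitz constant, and put

$$\Psi(z)=\min\Big\{\varepsilon\psi\Big(\frac{z-h}r\Big)+\varepsilon\psi\Big(\frac hR\Big);\ h\in RB_Y,\ \|z-h\|\le r\Big\},$$

with $\Psi=+\infty$ outside $T$. Since $RB_Y$ is compact, the minimum is attained and $\Psi$ is lower semicontinuous. Also $\Psi\ge0=\Psi(0)$.

Choose $0<\eta\le\varepsilon/(R+r)$ with $\Phi(0)+2\eta<m+\varepsilon$. Theorem 2.2 (i) gives $\varphi$ and a minimum point $z\in T$ of $\Phi+\Psi+\varphi$. Let $h$ attain the minimum in $\Psi(z)$. We have

$$\Phi(z)+\Psi(z)\le\Phi(0)+2\eta<m+\varepsilon .$$

Hence $\Phi(z)<\Phi(0)+\varepsilon$ and $\Psi(z)<\varepsilon$. The latter forces $\|z-h\|<r$ and $\|h\|<R$, so we may vary $z$ and $h$ separately.

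Varying $z$, we see that $\Phi+\varepsilon\psi((\cdot-h)/r)+\varphi$ has a local minimum at $z$. Therefore

$$\xi:=-\frac\varepsilon r\psi'\Big(\frac{z-h}r\Big)-\varphi'(z)\in D^-_{\beta,L\varepsilon/r}\Phi(z).$$

Varying $h$ in $Y$, we see that $\frac\varepsilon r\psi'(\frac{z-h}r)$ and $\frac\varepsilon R\psi'(\frac hR)$ agree on $Y$. Thus $\|\xi|_Y\|\le(L-1)\varepsilon/R+\eta\le L\varepsilon/R$. ∎

The next fact and its proof are classical; see [6, 10].

**Lemma 2.4.** *Every bounded sequence $(q_n)$ in $X^*$ has a $w^*$ convergent subsequence.*

*Proof.* The function $\sigma(v)=\limsup q_n(v)$ is Lipschitz. By Lemma 2.3 with $Y=\{0\}$ and $\varepsilon$ large, $-\sigma$ has a subgradient $-q$ at some point $z$. Choose a subsequence with $q_{n_j}(z)\to\sigma(z)$. For $v\in X$ and $t\downarrow0$,

$$\sigma(z)+t\limsup_j q_{n_j}(v)\le\sigma(z+tv)\le\sigma(z)+tq(v)+o(t).$$

Applying this to $v$ and $-v$ gives $q_{n_j}(v)\to q(v)$. ∎

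**Proof of Proposition 1.1.** We may take $x=0$ and $f(0)=0$. Choose a $\beta^*$ neighborhood $V$ of $0$ with $V+V\subset U^*$. Then choose $0<c<\min\{\varepsilon,k\}$ with $k+2Lc\le l$ and $2LcB_{X^*}\subset V$.

Let $g$ be a test function for the normal $(p,0)$. Put $\gamma=g(\cdot,0)$ in case (S) and $\gamma=p$ in case (A). There is $\delta>0$ such that $\gamma$ is $k$-Lipschitz on $2\delta B_X$ and

$$\gamma(z)\le c(\|z\|+t)\quad\text{if }(z,t)\in\operatorname{epi}f,\ \|z\|\le\delta,\ 0\le t\le\delta .$$

In case (A) this follows from the definition of a Fréchet normal. In case (S) we have $|\partial g/\partial t|\le c$ near the origin, so $\gamma(z)\le g(z,t)+ct\le ct$.

Let $0<r<c\delta/k$. For $z\in rB_X$ we get

$$\gamma(z)\le cr+cf(z)^+ .$$

Indeed, if $f(z)\le\delta$ take $t=f(z)^+$, and otherwise use $\gamma(z)\le kr<c\delta$. By (1), the function $\Phi=\theta_{c,r}\circ f-\gamma$ satisfies $\Phi\ge-cr$ on $rB_X$ and $\Phi(0)=cr/2$.

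Apply Lemma 2.3 with $Y=\{0\}$ and error $2cr$. It gives $y\in rB_X$ with $\Phi(y)<3cr$ and $\xi\in D^-_{\beta,2Lc}\Phi(y)$. Then

$$q=\gamma'(y)+\xi\in D^-_{\beta,l}(\theta_{c,r}\circ f)(y).$$

By Lemma 2.1 (ii), $(q,-\mu)\in N_{\beta,l}(\operatorname{epi}f,(y,f(y)))$ with $\mu=\theta'_{c,r}(f(y))\in(0,c)$.

Finally, $cf(y)^+\le\Phi(y)+\gamma(y)\le(3c+k)r$. As $r\to0$, we have $y\to0$, and hence $f(y)\to0$ by this bound and lower semicontinuity. Also $\gamma'(y)\to p$ in $\beta^*$, while $\xi\in V$. So every sufficiently small $r$ gives the result. ∎

## 3. G-subdifferential and Clarke subdifferential

Let $S$ be a closed subset of a Banach space $Z$, and let $\rho$ be the distance to $S$. Put

$$d^-\rho(w,e)=\liminf_{t\downarrow0,\ e'\to e}\frac{\rho(w+te')-\rho(w)}t .$$

Since $\rho$ is Lipschitz, one obtains the same value by keeping $e'=e$.

**Definition 3.1.** ([1]) Let $w_0\in S$. A functional $P\in Z^*$ belongs to $N_{G,k}(S,w_0)$ if, for each $\varepsilon>0$ and each finite dimensional subspace $E\subset Z$, there are $w\in Z$ and $Q\in Z^*$ such that

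$$\|w-w_0\|\le\varepsilon,\qquad \|(Q-P)|_E\|\le\varepsilon,\qquad Q(e)\le k\,d^-\rho(w,e)\quad\forall e\in E .$$

We put $N_G=\bigcup_{k>0}N_{G,k}$. The sets $\partial_Gf(x)$ and $\partial_G^\infty f(x)$ consist of those $p$ for which $(p,-1)$, respectively $(p,0)$, belongs to $N_G(\operatorname{epi}f,(x,f(x)))$.

Directly from the definition, $N_{G,k}$ is a $w^*$ closed subset of $kB_{Z^*}$, and $N_G$ is a cone containing $0$. The point $w$ need not lie in $S$. The next lemma moves it into $S$, at the cost of an additive error that the tube lemma tolerates.

**Lemma 3.2.** *Let $P\in N_{G,k}(S,w_0)$, let $E\subset Z$ be a finite dimensional subspace, and let $M\ge1$, $\delta>0$. There are $u\in S$ and $r>0$ with $\|u-w_0\|\le\delta$, $Mr\le\delta$ and*

$$P(e)\le k\rho(u+e)+kr\qquad\forall e\in MrB_E .$$

*Proof.* Take $w$ from Definition 3.1 with $\varepsilon=\min\{k/(4M),\delta/4\}$. Then $P(e)\le k\,d^-\rho(w,e)+\varepsilon\|e\|$ on $E$. The unit sphere of $E$ is compact, so for some $0<r\le\delta/M$,

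$$P(e)\le k\big(\rho(w+e)-\rho(w)\big)+2\varepsilon\|e\|\qquad\forall e\in MrB_E .$$

Choose $u\in S$ with $\|u-w\|\le\rho(w)+r/2$. Then $\rho(w+e)-\rho(w)\le\rho(u+e)+r/2$. Since $2\varepsilon Mr\le kr/2$, the required inequality follows. Also $\|u-w_0\|\le2\varepsilon+r/2\le\delta$. ∎

From now on $S=\operatorname{epi}f$ and $w_0=(x,f(x))$.

**Proof of Theorem 1.2.** We treat the two formulae together, with $a=1$ for the first and $a=0$ for the second.

*The inclusions $\supset$.* This is the usual exact penalization argument [3]. The sets $\Sigma_k$ and $\Sigma_k^\infty$ increase with $k$, so let $k\ge1$.

Let $\lambda\ge1$ and $p\in D^-_{\beta,\lambda k}f(z)$, with test function $g$. Put $w=(z,f(z))$ and $\Gamma(v,t)=(g(v)-t)/\lambda$. Then $\Gamma$ has rank $k$ at $w$, vanishes at $w$, and is nonpositive on $S$ near $w$.

Given $e\in X\times\mathbb R$ and $t>0$, choose $u_t\in S$ with $\|w+te-u_t\|\le\rho(w+te)+t^2$. Then $u_t-w=O(t)$. The Lipschitz property in case (S), or Fréchet differentiability in case (A), gives as $t\downarrow 0$

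$$\Gamma(w+te)\le\Gamma(w+te)-\Gamma(u_t)\le k\rho(w+te)+o(t).$$

Thus $(p/\lambda,-1/\lambda)\le k\,d^-\rho(w,\cdot)$.

Apply this along the sequences defining $\Sigma_k$ (with $\lambda_n=1$) and $\Sigma_k^\infty$. Weak\* convergence is norm convergence on finite dimensional subspaces. Hence $\Sigma_k\times\{-1\}$ and $\Sigma_k^\infty\times\{0\}$ lie in $N_{G,k}(S,w_0)$, and so do their $w^*$ closures.

*The inclusions $\subset$.* Let $(p,-a)\in N_{G,k}(S,w_0)$, so that $\|p\|\le k$. Fix a finite dimensional subspace $Y\subset X$ and $n\in\mathbb N$. Apply Lemma 3.2 with $E=Y\times\mathbb R$, $M=n+8kn^2$ and $\delta=1/n$, obtaining $u=(y,s)\in S$ and $r>0$. Put

$$T=nrB_Y+rB_X,\qquad H=8kn^2r .$$

For $z\in y+T$ we have $|p(z-y)|\le2knr$, and

$$p(z-y)\le a\tau+3kr\quad\text{whenever }|\tau|\le H\text{ and }f(z)\le s+\tau. \tag{2}$$

To see (2), write $z=y+h+v$ with $h\in nrB_Y$ and $\|v\|\le r$. Then $\rho(y+h,s+\tau)\le r$ and $\|h\|+|\tau|\le Mr$. Lemma 3.2 gives $p(h)-a\tau\le2kr$, and $p(v)\le kr$.

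Define

$$\theta(t)=\begin{cases}t-s,&a=1,\\ \theta_{1/n,\,kr}(t-s),&a=0,\end{cases}\qquad\quad \Phi=\theta\circ f-p(\cdot-y).$$

In both cases $\theta(s)\le kr$, and $\theta(t)\ge(t-s)/n$ for $t\ge s$. The first property and $f(y)\le s$ give $\Phi(y)\le kr$. The second gives

$$z\in y+T,\ \ f(z)>s+H\quad\Longrightarrow\quad\Phi(z)>8knr-2knr\ge6kr. \tag{3}$$

We claim that $\Phi\ge-3kr$ on $y+T$. By (3), only points with $f(z)\le s+H$ need checking.

- If $a=0$, use (2) with $\tau=H$, together with $\theta\ge0$.
- If $a=1$, use (2) with $\tau=\max\{f(z)-s,-H\}$. It gives $\tau\ge p(z-y)-3kr\ge-5knr>-H$. So $\tau=f(z)-s$ and $\Phi(z)=\tau-p(z-y)\ge-3kr$.

Lemma 2.3 therefore applies with $R=nr$ and $\varepsilon=5kr$. It gives $x_n\in y+T$ with $\Phi(x_n)<6kr$, and $\xi\in D^-_{\beta,5Lk}\Phi(x_n)$ with $\|\xi|_Y\|\le5Lk/n$. By (3), $f(x_n)\le s+H$. Since $\|u-w_0\|\le1/n$ and $Mr\le1/n$, we obtain

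$$\|x_n-x\|\le3/n,\qquad f(x_n)\le f(x)+2/n. \tag{4}$$

Put $q_n=p+\xi$, $\lambda_n=1/\theta'(f(x_n))$ and $C=2+10L$. Then $q_n$ is a subgradient of $\theta\circ f$ at $x_n$ of rank $(1+5L)k$. By Lemma 2.1 (i),

$$\lambda_nq_n\in D^-_{\beta,\lambda_nCk}f(x_n),\qquad \|(q_n-p)|_Y\|\le5Lk/n .$$

Here $\lambda_n=1$ if $a=1$, and $\lambda_n>n$ if $a=0$.

Now let $n\to\infty$, keeping $Y$ fixed. By (4) and lower semicontinuity, $x_n\to_fx$. The sequence $(q_n)$ is bounded, so by Lemma 2.4 a subsequence converges weak\* to some $q$. This $q$ agrees with $p$ on $Y$. It belongs to $\Sigma_{Ck}$ if $a=1$, and to $\Sigma_{Ck}^\infty$ if $a=0$. Since $Y$ is arbitrary and $C$ does not depend on it, $p$ lies in the $w^*$ closure of the respective set. ∎

In every Banach space the Clarke normal cone is given by $N_C=\overline{\operatorname{co}}^*N_G$, see [7, 8]; in [9] this serves as its definition. As usual, $p\in\partial_Cf(x)$ means that $(p,-1)\in N_C(S,w_0)$.

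**Proof of Theorem 1.3.** The distance to $S=\operatorname{epi}f$ is nonincreasing in the vertical variable. Testing Definition 3.1 with $e=(0,1)$ therefore shows that every element of $N_G(S,w_0)$ has the form $(p,-a)$ with $a\ge0$.

The convex cone $K=\operatorname{co}N_G(S,w_0)$ consists of the finite sums of such elements. Separating the terms with $a>0$ from those with $a=0$, we find

$$\{p;\ (p,-1)\in K\}=\operatorname{co}\partial_Gf(x)+\operatorname{co}\partial_G^\infty f(x)=\operatorname{co}\big(\partial_Gf(x)+\partial_G^\infty f(x)\big).$$

If a net $(p_\alpha,-a_\alpha)$ in $K$ converges weak\* to $(p,-1)$, then eventually $(p_\alpha/a_\alpha,-1)\in K$, and $p_\alpha/a_\alpha\to p$ weak\*. Hence

$$\partial_Cf(x)=\overline{\operatorname{co}}^*\big(\partial_Gf(x)+\partial_G^\infty f(x)\big).$$

By Theorem 1.2, the set $\bigcup_k\Sigma_k+\bigcup_k\Sigma_k^\infty$ is a $w^*$ dense subset of $\partial_Gf(x)+\partial_G^\infty f(x)$. The two sets thus have the same $w^*$ closed convex hull. ∎
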